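# A SHORT CONVERGENCE PROOF FOR ITERATIVE METHODS IN NONLINEAR LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem indicated by Bartle and proved by Pereyra gives existence, local uniqueness and a geometric error bound for Newton type iterations whose matrix changes from step to step. It requires the matrices to have uniformly bounded inverses and to be close enough to a linear approximation of the equation on a ball. The initial residual must also be small enough.

We prove this theorem, with the same constants, by making three substitutions in one inequality. The proof uses no fixed point theorem, geometric series or Cauchy sequence. Pereyra's theorem on the Gauss-Newton method is then deduced under its original hypotheses.

## 1. Introduction.

Fitting a model with $n$ parameters to $m\ge n$ observations by least squares leads to the minimization of $\|f(x)\|_2^2$, where $f$ maps an open set $\Omega\subset E^n$ into $E^m$. The stationary points are the zeros of

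$$\varphi(x)=f'(x)^Tf(x). \tag{1.1}$$

They are commonly sought by an iteration

$$x_{\nu+1}=x_\nu-T_\nu^{-1}\varphi(x_\nu)\qquad(\nu=0,1,\dots) \tag{1.2}$$

with nonsingular matrices $T_\nu$. Newton's method takes $T_\nu=\varphi'(x_\nu)$, and the Gauss-Newton method takes $T_\nu=f'(x_\nu)^Tf'(x_\nu)$.

Following an indication of Bartle [1], Pereyra [9, Theorem 2.1] proved a convergence theorem for (1.2) whose hypotheses make no reference to a solution. His proof studies the iterates first and obtains the solution as their limit. It carries three inequalities through a simultaneous induction, sums geometric series to confine the iterates and to verify Cauchy's criterion, and ends with a separate calculation for uniqueness. The textbook treatment in Ciarlet [2, §7.5] follows this plan. Induction on the residuals followed by summation of the steps is also the method of Roubal's recent theorem for inclusions [10, Lemma 3.1 and Theorem 3.2]. For the related theorem of Kantorovich, the simplified proof of Ferreira and Svaiter [5] obtains a Cauchy sequence from a scalar majorant.

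We proceed in the opposite order. The maps $x\mapsto x-T_\nu^{-1}\varphi(x)$ differ from one another, but they all have the same fixed points and they contract the same ball. We find a fixed point of one of them as the point which that map moves least. Every one of the maps then reduces the distance to this point, so consecutive iterates need never be compared.

The ingredients are classical. For a constant matrix, the contraction argument is the one used for the implicit function theorem by Hildebrandt and Graves [6]. Iterations with varying contractions are treated by Ortega and Rheinboldt [7, Chapter 12]. Minimizing the displacement on a compact set is the familiar proof of Edelstein's fixed point theorem [4]. Uniqueness and a rate are drawn from a single comparison with an arbitrary zero in [5, Corollary 10]. What we offer is the combination of these ideas into a proof of the Bartle-Pereyra theorem, which we have not seen in print. The contraction principle could be quoted for the existence step, but its usual proof contains the very series and Cauchy sequence that we wish to remove.

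Section 2 contains the proof. Its only analytic tool is the fact that a continuous function on a compact set attains its minimum. Sections 3 and 4 recover Pereyra's Gauss-Newton theorem. An error bound and an example follow in Sections 5 and 6.

## 2. Newton type iteration with variable matrices.

We fix any norm on $E^n$ and use the induced norms for linear maps. The closed ball with center $x_0$ and radius $\rho>0$ is written $S(x_0,\rho)$. In this section $\varphi$ need not have the form (1.1).

**Theorem 2.1.** *Let $\varphi:S(x_0,\rho)\to E^n$, let $A$ be an $n\times n$ matrix, and let $\mathcal T$ be a nonempty set of nonsingular $n\times n$ matrices. Suppose that, with nonnegative constants $\lambda,\epsilon,\beta,\eta$,*

(a) $\|T^{-1}\|\le\lambda$ *for $T\in\mathcal T$;*

(b) $\|T-A\|\le\epsilon$ *for $T\in\mathcal T$;*

(c) $\|\varphi(x)-\varphi(y)-A(x-y)\|\le\beta\|x-y\|$ *for $x,y\in S(x_0,\rho)$;*

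(d) $\|\varphi(x_0)\|\le\eta$;

(e) $k=\lambda(\beta+\epsilon)<1$ *and* $r=\lambda\eta/(1-k)\le\rho$.

*Then $\varphi$ has exactly one zero $x^*$ in $S(x_0,\rho)$, and $x^*$ lies in $S=S(x_0,r)$. However the matrices $T_\nu\in\mathcal T$ are chosen, the iterates (1.2) remain in $S$ and satisfy*

$$\|x_{\nu+1}-x^*\|\le k\|x_\nu-x^*\|,\qquad \|x_\nu-x^*\|\le k^\nu r. \tag{2.1}$$

Theorem 2.1 of [9] is the case $A=\varphi'(x_0)$, $\mathcal T=\{T_0,T_1,\dots\}$.

**Proof:** For $T\in\mathcal T$ put $G_T(x)=x-T^{-1}\varphi(x)$. The fixed points of $G_T$ are exactly the zeros of $\varphi$. Since

$$G_T(x)-G_T(y)=T^{-1}\big\{(T-A)(x-y)-[\varphi(x)-\varphi(y)-A(x-y)]\big\},$$

conditions (a), (b) and (c) give

$$\|G_T(x)-G_T(y)\|\le k\|x-y\|,\qquad x,y\in S(x_0,\rho). \tag{2.2}$$

*Take $y=x_0$.* For $x\in S$,

$$\|G_T(x)-x_0\|\le k\|x-x_0\|+\|T^{-1}\varphi(x_0)\|\le kr+\lambda\eta=r.$$

Thus every $G_T$ maps $S$ into itself, and the iterates remain in $S$.

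*Take $y=G_T(x)$*, with $T$ fixed. The continuous function $d(x)=\|x-G_T(x)\|$ then satisfies $d(G_T(x))\le k\,d(x)$ on $S$. At a point $x^*$ where $d$ attains its minimum on $S$ we have $d(x^*)\le d(G_T(x^*))\le k\,d(x^*)$. Hence $d(x^*)=0$, that is, $\varphi(x^*)=0$.

*Take $y=x^*$.* For every $T\in\mathcal T$ and $x\in S(x_0,\rho)$,

$$\|G_T(x)-x^*\|\le k\|x-x^*\|. \tag{2.3}$$

If $x$ is a zero of $\varphi$, then $G_T(x)=x$, and this forces $x=x^*$. With $x=x_\nu$ and $T=T_\nu$ it gives (2.1), because $\|x_0-x^*\|\le r$. ∎

**Remark.** Bartle worked in Banach spaces. The theorem remains true when $\varphi$ maps a ball of one Banach space into another, $A$ is bounded and linear, and the members of $\mathcal T$ are isomorphisms. Only the attainment of the minimum needs a different justification. From $d(G_T(x))\le k\,d(x)$ we get $\inf_S d=0$. The triangle inequality and (2.2) give Palais's inequality [8],

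$$(1-k)\|x-y\|\le d(x)+d(y).$$

A minimizing sequence is therefore a Cauchy sequence, and $d$ vanishes at its limit, which lies in $S$.

## 3. Conditions on the derivatives.

We return to (1.1). Let $f$ be twice Fréchet differentiable on $\Omega$, and let $S(x_0,\rho)\subset\Omega$. By the product rule,

$$\varphi'(x)=N(x)+R(x),\qquad N(x)=f'(x)^Tf'(x),\qquad R(x)=\sum_{i=1}^m f_i(x)f_i''(x). \tag{3.1}$$

In [9] the matrix $R(x)$ is written $[f'(x)^T]'f(x)$.

We shall use the mean value inequality [3, Chapter VIII]: if $g$ is differentiable at every point of a convex set and $\|g'\|\le M$ there, then $\|g(x)-g(y)\|\le M\|x-y\|$ on that set. The following lemma is Pereyra's, and we include its proof.

**Lemma 3.1.** *Suppose that*

$$\|N'(x)\|\le K_2,\qquad\|R(x)-R(x_0)\|\le\gamma,\qquad x\in S(x_0,\rho). \tag{3.2}$$

*Then $\|N(x)-N(x_0)\|\le K_2\rho$ on $S(x_0,\rho)$, and (c) holds with $A=\varphi'(x_0)$ and $\beta=K_2\rho+\gamma$.*

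**Proof:** The first assertion is the mean value inequality for $N$. By (3.1) and (3.2) it follows that $\|\varphi'(x)-A\|\le K_2\rho+\gamma$. The mean value inequality for $\varphi(x)-Ax$ now gives (c). ∎

## 4. Application to the Gauss-Newton method.

The next statement contains Theorem 4.3 of [9]. We read the hypotheses (4.3) and (4.5) of that report as conditions on $R$, in agreement with its Lemma 3.1, its formula (4.1) and its program.

**Theorem 4.1.** *With $f$ and $S(x_0,\rho)$ as in Section 3, suppose that (3.2) holds, that $\|R(x_0)\|\le\gamma$, and that $N(x_0)$ is nonsingular. Put $\lambda=2\|N(x_0)^{-1}\|$ and suppose that*

$$k=2\lambda(K_2\rho+\gamma)<1,\qquad r=\frac{\lambda\|\varphi(x_0)\|}{1-k}\le\rho.$$

*Then the iterates*

$$x_{\nu+1}=x_\nu-N(x_\nu)^{-1}\varphi(x_\nu)$$

*are well defined and remain in $S(x_0,r)$. They converge to the only zero $x^*$ of $\varphi$ in $S(x_0,\rho)$, and they satisfy (2.1).*

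**Proof:** We apply Theorem 2.1 with

$$\mathcal T=\{N(x):x\in S(x_0,\rho)\},\quad A=\varphi'(x_0),\quad \beta=\epsilon=K_2\rho+\gamma,\quad\eta=\|\varphi(x_0)\|.$$

Conditions (d) and (e) hold by assumption, and (c) holds by Lemma 3.1. For $x\in S(x_0,\rho)$,

$$\|N(x)-A\|\le\|N(x)-N(x_0)\|+\|R(x_0)\|\le\epsilon,$$

which is (b). Since $\lambda K_2\rho<\tfrac12$, every vector $v$ satisfies

$$\|v\|\le\tfrac{\lambda}{2}\|N(x_0)v\|\le\tfrac{\lambda}{2}\|N(x)v\|+\tfrac{\lambda}{2}K_2\rho\|v\|\le\tfrac{\lambda}{2}\|N(x)v\|+\tfrac14\|v\|.$$

Thus $N(x)$ is nonsingular and $\|N(x)^{-1}\|\le\tfrac23\lambda$, which gives (a). Finally, each step with a matrix of $\mathcal T$ keeps the iterate in $S(x_0,r)$, so the choice $T_\nu=N(x_\nu)\in\mathcal T$ is available at every step. ∎

## 5. Computable error bounds.

Inequality (2.3) holds at every point of $S(x_0,\rho)$. It therefore applies also to points obtained by relaxation or affected by rounding errors.

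**Corollary 5.1.** *Under the hypotheses of Theorem 2.1, every $x\in S(x_0,\rho)$ and $T\in\mathcal T$ satisfy*

$$\frac{\|T^{-1}\varphi(x)\|}{1+k}\le\|x-x^*\|\le\frac{\|T^{-1}\varphi(x)\|}{1-k}. \tag{5.1}$$

**Proof:** The vectors $x-x^*$ and $T^{-1}\varphi(x)$ differ by $G_T(x)-x^*$, whose norm is at most $k\|x-x^*\|$. ∎

This is the usual a posteriori estimate for a contraction. Once the hypotheses of Theorem 4.1 have been verified, it bounds the error on both sides in terms of the next Gauss-Newton correction, with no new estimates of $K_2$ or $\gamma$.

## 6. A test case.

Take $m=n=1$, $f(x)=x-1$, $x_0=0$, $\rho=1$, and $T_\nu=t>1$ for all $\nu$. Then $\varphi(x)=x-1$, and Theorem 2.1 applies with

$$A=1,\quad\beta=0,\quad\epsilon=t-1,\quad\lambda=1/t,\quad\eta=1,\quad k=1-1/t,\quad r=1.$$

The iterates are $x_\nu=1-k^\nu$, and $x^*=1$. Equality holds in both parts of (2.1) and in the upper bound of (5.1). For each $k\in(0,1)$, these bounds are therefore the best possible under the hypotheses of Theorem 2.1.
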